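\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bG}{\bar{\mathcal{G}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Generic 3-D Network Localizability with Arbitrarily Mixed Local Relative Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper determines which generic 3-D networks are localizable no matter how five types of sensors (relative position, distance, bearing, angle, and ratio-of-distance) are distributed over the nodes. The graph is undirected, and every node observes all of its neighbors with one type of sensor, in a frame of unknown orientation. We prove that, on a rigid graph with generic positions, every mixture of sensors determines all edge lengths up to one common factor. The graph need not contain a triangle. Consequently, a generic network in which each anchor has at least three neighboring anchors is localizable under every assignment of sensors if and only if its graph, with the anchors joined pairwise, is globally rigid. Equivalently, it is localizable from distances alone. When this graph is only rigid, we describe the exact solution set for each assignment and show that a distributed gradient law converges locally, with an error at most linear in small noise. The main tool is a mirror construction, which turns the unknown local scalings into rotations under a degenerate metric.
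\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etwork} localization asks for the positions of free nodes, given the positions of some anchor nodes and measurements between neighbors. Before an algorithm is designed, one has to know whether these data determine the positions at all. If they do, the network is called localizable.

This question is best understood when all sensors are alike. A generic distance-based network is localizable exactly when its graph, with the anchors joined pairwise, is globally rigid \cite{aspnes}. Global rigidity is characterized by the rank of a stress matrix \cite{connelly,ght}. Bearings in a common frame lead to a linear theory \cite{zhao}, and ratio-of-distance measurements are studied in \cite{cao}. For angle measurements, Huang \emph{et al.} show that the minimally globally rigid graphs in the plane are the Laman graphs \cite{huang}. Infinitesimal angle rigidity in 3-D space is used for pose estimation in \cite{presenza}.

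Much less is known when different nodes carry different sensors and share no frame. Lin \emph{et al.} treat planar networks with three sensor types under a convex hull assumption \cite{lin}. Fang, Li, and Xie introduce the 3-D model with five sensor types, and give a linear, globally convergent algorithm for it \cite{fang}, based on angle-displacement rigidity \cite{fang2}. They observe that any mixture of sensors determines the shape of a triangle. To exploit this, they assume that each free node is one of five mutual neighbors, and they leave the relaxation of this assumption open. More recently, Liu, Jing, and Wang study planar networks of signed-angle and ratio-of-distance nodes \cite{liu}. They find that rigidity can depend strongly on which node carries which sensor. They also show that a mixed network inherits global rigidity from a homogeneous one if the measurements of a single type already link all the edges.

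Note that in both \cite{fang} and the inheritance results of \cite{liu}, information is passed from edge to edge by an explicit calculation. This fails on a general graph. An angle node says nothing about the relative lengths of its edges, and a ratio-of-distance node says nothing about their relative directions. If the two types alternate on a bipartite graph, every node brings its own unknown rotation or scale, and there is no triangle to remove it. One may therefore expect some mixtures to be worse than distances.

We show that this never happens on a generic rigid network in $\R^3$. The contributions are the following. Throughout, the graph is undirected and the positions are generic. In the last three items, each anchor has at least three neighboring anchors, and the grounded graph is obtained by joining the anchors pairwise.
\begin{enumerate}
\item On a rigid graph, every mixture determines all edge lengths up to a common factor (Theorem \ref{tmain}).
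\item If the grounded graph is rigid, the solutions for a given mixture are exactly those of a distance problem on an explicit larger graph, subject to orientation conditions at the bearing and relative-position nodes (Theorem \ref{tsol}).
\item A network is localizable under all $5^n$ assignments of sensors if and only if its grounded graph is globally rigid (Theorem \ref{tall}).
\item If the grounded graph is rigid, a distributed gradient law is locally exponentially convergent under every mixture, with an error at most linear in sufficiently small noise (Theorem \ref{tnoise}).
\end{enumerate}

Section \ref{preli} collects facts from rigidity theory, and Section \ref{statement} states the problem. The results are proved in Section \ref{main}. Section \ref{exam} gives examples, and Section \ref{conc} concludes.

\section{Preliminaries of Rigidity Theory}\label{preli}

\subsection{Notations}

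Let $\cG=\{\cV,\cE\}$ be a simple undirected graph with $n$ nodes. The neighbors of node $i$ form the set $\cN_i$, and $\cG-v$ is obtained by deleting node $v$. A configuration $p$ assigns a point $p_i=(x_i,y_i,z_i)^T\in\R^3$ to each node, and its restriction to a subgraph is also written $p$. Put $e_{ij}=p_j-p_i$ and $d_{ij}=\|e_{ij}\|$. A configuration, or any other list of numbers, is \emph{generic} if its entries are algebraically independent over $\mathbb{Q}$. Almost every configuration is generic.

The standard basis is $b_1,b_2,b_3$, and $[u]_k=b_k^Tu$. For complex vectors, $u^Tw$ and $u\times w$ are bilinear, with no conjugation. We often use the fact that a matrix whose entries are polynomials in $p$ with algebraic coefficients attains, at every generic $p$, its maximum rank over all complex configurations.

\subsection{Distance Rigidity}

A \emph{flex} of $(\cG,p)$ is a family of vectors $u_i$ with $e_{ij}^T(u_j-u_i)=0$ on every edge. It is \emph{trivial} if $u_i=\omega\times p_i+a$ for some $\omega,a$. The graph is \emph{rigid} if all flexes are trivial for generic $p$. It is \emph{globally rigid} if, for generic $p$, every configuration with the same edge lengths is congruent to $p$. Neither property depends on the choice of generic $p$ \cite{asimow,ght}, and the second implies the first.

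We use two standard facts about a rigid graph with $n\ge4$ \cite{whiteley}. It is $3$-connected, and deleting a node of degree three leaves a rigid graph. The next lemma is an instance of the classical projective invariance of rigidity \cite{izmestiev}, with one node sent to infinity.

\begin{lemma}\label{lproj}
Let $\cG$ be rigid with $n\ge4$, let $p$ be generic, and fix $v\in\cV$ and $k\in\{1,2,3\}$. A real or complex flex of $(\cG-v,p)$ with $[u_w]_k=0$ for all $w\in\cN_v$ is trivial.
\end{lemma}
\begin{proof}
By symmetry, take $k=3$. For $i\ne v$, define the $4$-vectors $P_i=(p_i,1)$ and $U_i=(u_i,-u_i^Tp_i)$. Put $P_v=(b_3,0)$ and $U_v=0$. Then
\begin{equation}\label{hom}
U_i^TP_i=0,\qquad U_i^TP_j+U_j^TP_i=0
\end{equation}
for all nodes and all edges of $\cG$. When every $P_i$ has last entry $1$, the equations \eqref{hom} describe the flexes, and the trivial ones are $U_i=KP_i$ with $K$ skew-symmetric.

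Exchange the last two entries of all $P_i$ and $U_i$, and divide $P_i,U_i$ by $z_i$ for $i\neq v$. This preserves \eqref{hom}, and also the property of having the form $U_i=KP_i$. The new positions are $(x_i,y_i,1)^T/z_i$ for $i\ne v$ and $0$ for $v$. They form a translate of a generic configuration, so the rigidity of $\cG$ gives the claim.
\end{proof}

\subsection{Two Facts on Differentials}

The first fact is due to Connelly \cite{connelly}, who used it to show that equivalent frameworks share their stresses.

\begin{lemma}\label{ltan}
Let $F$ be a polynomial map with rational coefficients. If $\xi$ is generic and $F(\xi')=F(\xi)$, then the image of $dF(\xi')$ is contained in the image of $dF(\xi)$.
\end{lemma}
\begin{proof}
Let $Y$ be the Zariski closure of the complex image of $F$. As $\xi$ is generic, $F(\xi)$ is a smooth point of $Y$, and $dF(\xi)$ has rank $\dim Y$. So the image of $dF(\xi)$ is the tangent space of $Y$ at $F(\xi)$, which contains the image of $dF(\xi')$. For real matrices, the inclusion also holds over $\R$.
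\end{proof}

\begin{lemma}\label{lgram}
Suppose that the vectors $r_j$ span $\R^3$ and that $\rho_j^Tr_k+\rho_k^Tr_j=0$ for all $j,k$. Then $\rho_j=\omega\times r_j$ for all $j$, with a unique $\omega$.
\end{lemma}
\begin{proof}
Let $r_1,r_2,r_3$ be a basis, and define $K$ by $Kr_k=\rho_k$ for $k\le3$. Then $K$ is skew-symmetric, and $(\rho_j-Kr_j)^Tr_k=0$ for all $j$ and all $k\le3$.
\end{proof}

\section{Problem Statement}\label{statement}

We use the sensing model of \cite{fang}. The nodes are divided into anchors $\cV_a$, with known positions $p_a$, and free nodes $\cV_f$, with unknown positions $p_f$. Node $i$ has a local frame with unknown orientation $Q_i\in SO(3)$. An \emph{assignment} puts each node $i$ in one of five classes, according to what it measures for all $j,k\in\cN_i$:
\begin{enumerate}
\item $i\in\mathcal{D}$: the distances $d_{ij}$;
\item $i\in\mathcal{B}$: the local bearings $Q_i^Te_{ij}/d_{ij}$;
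\item $i\in\mathcal{R}$: the local relative positions $Q_i^Te_{ij}$;
\item $i\in\mathcal{A}$: the angles between $e_{ij}$ and $e_{ik}$;
\item $i\in\mathcal{R}o\mathcal{D}$: the ratios $d_{ij}/d_{ik}$.
\end{enumerate}

A \emph{solution} is a configuration $q$, with $q_a=p_a$ and $q_i\ne q_j$ on every edge, that gives the same measurements as $p$ for some orientations $Q_i'\in SO(3)$. It need not be generic or close to $p$. The network is \emph{localizable} under the assignment if $p$ is the only solution.

\begin{assumption}\label{ass}
The configuration $p$ is generic, the set $\cV_a$ is nonempty, and each anchor has at least three neighboring anchors.
\end{assumption}

For example, four mutually adjacent anchors suffice. The \emph{grounded graph} $\bG$ is obtained from $\cG$ by joining all pairs of anchors.

\begin{problem}\label{prob}
Under Assumption \ref{ass}, find a necessary and sufficient condition on the graph for the network to be localizable under every assignment.
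\end{problem}

\section{Localizability with Arbitrarily Mixed Measurements}\label{main}

The anchors play no role until Section \ref{sloc}. We first restrict the infinitesimal motions of a rigid network with one node removed. We then show that a second solution with nonproportional edge lengths would produce a forbidden motion.

\subsection{Direction Nodes and Length Nodes}

Call the nodes in $\cP=\mathcal{A}\cup\mathcal{B}\cup\mathcal{R}$ \emph{direction nodes}, and those in $\cS=\mathcal{D}\cup\mathcal{R}o\mathcal{D}$ \emph{length nodes}. Either set may be empty. A direction node knows the angles between its edges, and a length node knows the ratios of their lengths. The following definition expresses that these angles and ratios are preserved.

\begin{defn}\label{dequiv}
Let $q_i\ne q_j$ on every edge, and put $\mu_{ij}=d_{ij}/\|q_j-q_i\|$. The configuration $q$ is \emph{equivalent} to $p$ on $\cG$ if $\mu_{ij}$ is independent of $j\in\cN_i$ for each $i\in\cS$, and if for each $i\in\cP$ there is $O_i\in O(3)$ with
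\begin{equation}\label{equiv}
\mu_{ij}(q_j-q_i)=O_ie_{ij},\qquad j\in\cN_i.
\end{equation}
\end{defn}

We need the linearization of these conditions for an arbitrary metric, which may be complex or degenerate.

\begin{defn}\label{dmot}
Let $\Gamma$ be a complex symmetric $3\times3$ matrix, and let $\cH$ be a connected subgraph of $\cG$ with at least three nodes. A \emph{$\Gamma$-motion} of $(\cH,p)$ consists of $u_i\in\C^3$ for each node, $\omega_i\in\C^3$ for each direction node, $s_i\in\C$ for each length node, and $\sigma_{ij}=\sigma_{ji}\in\C$ for each edge. For every node $i$ and every neighbor $j$ of $i$ in $\cH$, we require
\begin{align}
&u_j-u_i=\sigma_{ij}\Gamma e_{ij}+\omega_i\times e_{ij}, && i\in\cP,\label{m1}\\
&\sigma_{ij}=s_i,\quad e_{ij}^T(u_j-u_i-s_i\Gamma e_{ij})=0, && i\in\cS.\label{m2}
\end{align}
It is \emph{trivial}, with parameters $(s,\omega,a)$, if
\begin{equation}\label{triv}
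u_i=s\Gamma p_i+\omega\times p_i+a,\quad \omega_i=\omega,\quad s_i=\sigma_{ij}=s.
\end{equation}
A \emph{motion} is a $\Gamma$-motion with $\Gamma=I_3$.
\end{defn}

For generic $p$, the trivial $\Gamma$-motions form a space of dimension $7$. Suppose $\Gamma=L^TL$ with $L$ invertible. Then the motions $(u',\omega',s,\sigma)$ of the possibly complex configuration $p_i'=Lp_i$ correspond bijectively to the $\Gamma$-motions $(u,\omega,s,\sigma)$ of $p$, through
\begin{equation}\label{change}
u_i=L^Tu_i',\qquad \omega_i\times r=L^T(\omega_i'\times Lr)\ \ \text{for all } r.
\end{equation}
Hence a rank bound for a degenerate $\Gamma$ can be transferred to the Euclidean metric by perturbing $\Gamma$.

\subsection{The Mirror Construction}

Let
\begin{equation}
\Gamma_0=\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad
\Pi=\begin{bmatrix}1&0&0\\0&-1&0\\0&0&1\end{bmatrix}.
\end{equation}
For every vector $r$,
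\begin{equation}\label{key}
\Gamma_0\Pi r=b_3\times r,\qquad \Gamma_0r=b_3\times r+2[r]_2b_1.
\end{equation}
The first identity says that a scaling for the metric $\Gamma_0$ becomes a rotation after reflection by $\Pi$. We reflect the direction nodes only. Put
\begin{equation}
\tilde p_i=\Pi p_i\ \ (i\in\cP),\qquad \tilde p_i=p_i\ \ (i\in\cS),
\end{equation}
and write $\tilde e_{ij}=\tilde p_j-\tilde p_i$ and $t_i=[\tilde p_i]_2$. If $p$ is generic, so is $\tilde p$. For a $\Gamma_0$-motion, define
\begin{equation}\label{tilde}
\tilde u_i=\begin{cases}u_i+2t_i\,\omega_i\times b_2, & i\in\cP,\\ u_i-2t_is_ib_1,& i\in\cS.\end{cases}
\end{equation}

\begin{lemma}\label{lmirror}
Let $\cH$ be $2$-connected and let $p$ be generic. For every $\Gamma_0$-motion of $(\cH,p)$, the vectors $\tilde u_i$ form a flex of $(\cH,\tilde p)$. If this flex is trivial, then the $\Gamma_0$-motion is trivial.
\end{lemma}

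\begin{proof}
(a) First, we check the three kinds of edges $(i,j)$. If $i,j\in\cS$, then $s_i=s_j$, and \eqref{key} gives
\[
\tilde u_j-\tilde u_i=(u_j-u_i-s_i\Gamma_0e_{ij})+s_ib_3\times e_{ij}.
\]
By \eqref{m2}, this is orthogonal to $e_{ij}=\tilde e_{ij}$.

If $i\in\cP$ and $j\in\cS$, then $e_{ij}=\tilde e_{ij}+2t_ib_2$ and $\Gamma_0e_{ij}=b_3\times\tilde e_{ij}+2t_jb_1$. Since $\sigma_{ij}=s_j$, equation \eqref{m1} becomes
\begin{equation}\label{ps}
\tilde u_j-\tilde u_i=(\omega_i+\sigma_{ij}b_3)\times\tilde e_{ij}.
\end{equation}

If $i,j\in\cP$, then $e_{ij}=\Pi\tilde e_{ij}=\tilde e_{ij}-2(t_j-t_i)b_2$ and $\Gamma_0e_{ij}=b_3\times\tilde e_{ij}$. Comparing \eqref{m1} at $i$ and at $j$ gives a scalar $\theta_{ij}$ with
\begin{equation}\label{twist}
\omega_j-\omega_i=\theta_{ij}\Pi\tilde e_{ij}.
\end{equation}
Substituting into \eqref{m1} and \eqref{tilde}, we obtain
\begin{align}
\tilde u_j-\tilde u_i&=(\omega_i+\sigma_{ij}b_3)\times\tilde e_{ij}+2t_j(\omega_j-\omega_i)\times b_2\nonumber\\
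&=(\omega_i+\sigma_{ij}b_3-2t_j\theta_{ij}b_2)\times\tilde e_{ij}.\label{pp}
\end{align}
Hence $\tilde u$ is a flex.

(b) Now suppose $\tilde u$ is trivial. The trivial $\Gamma_0$-motion with parameters $(0,\omega,a)$ gives $\tilde u_i=\omega\times\tilde p_i+a$. After subtracting one, we may assume $\tilde u=0$.

Let $h_i,r_i,f_{ij},f_{ij}'\in\C^2$ consist of the first two entries of $\omega_i,\tilde p_i,\tilde e_{ij},\Pi\tilde e_{ij}$, respectively. We will show that all $h_i$ vanish. By \eqref{ps},
\begin{equation}\label{par}
h_i\in\mathrm{Span}(f_{ij})\quad\text{if } i\in\cP,\ j\in\cS \text{ are adjacent}.
\end{equation}
For adjacent $i,j\in\cP$, use \eqref{twist}, \eqref{pp}, and $f_{ij}-f_{ij}'=(0,2(t_j-t_i))^T$. For some scalar $\alpha$, we get
\[
h_i=\alpha f_{ij}-\frac{t_j\theta_{ij}}{t_j-t_i}f_{ij}',\qquad
h_j=\alpha f_{ij}-\frac{t_i\theta_{ij}}{t_j-t_i}f_{ij}'.
\]
Thus $h_j=T_{ij}h_i$, where the invertible matrix $T_{ij}$ depends rationally on $r_i,r_j$ and is defined by
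\begin{equation}\label{transport}
T_{ij}f_{ij}=f_{ij},\qquad T_{ij}f_{ij}'=(t_i/t_j)f_{ij}'.
\end{equation}
There are two cases.

\textbf{Case (1).} $\cH$ contains a length node. Let $\mathcal{C}$ be a component of the subgraph of $\cH$ induced by the direction nodes. By $2$-connectivity, there are distinct edges $(i,j)$ and $(k,l)$ with $i,k\in\mathcal{C}$ and $j,l\in\cS$. A path in $\mathcal{C}$ gives $h_k=Th_i$, where $T$ is invertible and depends only on the positions in $\mathcal{C}$. If $h_i\ne0$, then \eqref{par} gives
\[
\det\big(T(r_j-r_i),\ r_l-r_k\big)=0.
\]
By genericity, this holds identically in $r_j$. However, the differential of the left side at $r_j=r_i$ is $\rho\mapsto\det(T\rho,f)$. Here $f=r_l-r_k$ if $l\ne j$, while $f=r_i-r_k$ if $l=j$, in which case $i\ne k$. In both situations $f\ne0$, a contradiction. So $h_i=0$, and $h$ vanishes on $\mathcal{C}$.

\textbf{Case (2).} All nodes of $\cH$ are direction nodes. Take a cycle through a node $i$, and let $T$ be the product of the matrices \eqref{transport} around it. Then $Th_i=h_i$ and $\det T=1$, so $h_i=0$ unless $\mathrm{tr}\,T=2$. By genericity, it suffices to find one placement of the cycle with $\mathrm{tr}\,T\neq2$. For the triangle with $r$-positions $(0,1),(2,2),(1,3)$,
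\[
T=\frac1{48}\begin{bmatrix}4&-1\\-4&4\end{bmatrix}\begin{bmatrix}5&-1\\-1&5\end{bmatrix}\begin{bmatrix}3&2\\ \frac12&3\end{bmatrix},
\]
whose trace is $55/32$. For a longer cycle, put the extra nodes in order along one side of this triangle. By \eqref{transport}, this does not change $T$. So $h_i=0$, and $h$ vanishes on $\cH$.

(c) Since $h=0$, equation \eqref{twist} gives $\theta_{ij}=0$. Then \eqref{ps} and \eqref{pp} give $\omega_i=-\sigma_{ij}b_3$ for every edge at a direction node $i$. So $\sigma_{ij}$ is independent of $j$ at every node, of either kind. By connectivity, it has one value $s$. The trivial $\Gamma_0$-motion with parameters $(s,-sb_3,0)$ has the same $\omega_i,s_i,\sigma_{ij}$, and it also has $\tilde u=0$. By \eqref{tilde}, it has the same $u_i$.
\end{proof}

\begin{remark}
In the plane, a quarter turn of all velocities exchanges scalings and rotations. This classical idea relates parallel redrawings to flexes \cite{whiteley}, and a duality between signed angles and ratios appears in \cite{liu}. Lemma \ref{lmirror} is in the same spirit. Its additional feature is that rotations remain rotations, so both kinds of unknowns are absorbed into one ordinary flex.
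\end{remark}

\subsection{Motions after Removing a Node}

Next, we return to the Euclidean metric. Let $\nu=b_1+\sqrt{-1}\,b_2$, so that $\nu^T\nu=0$.

\begin{lemma}\label{lthree}
Let $\cG$ be rigid with $n\ge4$, let $p$ be generic, and let $v\in\cV$.
\begin{enumerate}[(a)]
\item Every motion of $(\cG,p)$ is trivial.
\item Every motion of $(\cG-v,p)$ with $\nu^Tu_w=0$ for all $w\in\cN_v$ is trivial.
\item If a motion of $(\cG-v,p)$ and a scalar $c$ satisfy
\begin{equation}\label{conf}
\begin{aligned}
&(u_w-cz_wp_w)\times b_3=0, && w\in\cN_v,\\
&s_w=cz_w, && w\in\cN_v\cap\cS,\\
&\omega_w\times b_3=c(p_w-z_wb_3), && w\in\cN_v\cap\cP,
\end{aligned}
\end{equation}
then $c=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\cG$ is $3$-connected, $|\cN_v|\ge3$, and Lemma \ref{lmirror} applies to both $\cG$ and $\cG-v$.

Each part concerns a homogeneous linear system, and we bound its nullity in the same way. We choose invertible matrices $L_\delta$, $\delta\ne0$, such that $\Gamma=L_\delta^TL_\delta$ is a polynomial in $\delta$ with constant term $\Gamma_0$. By \eqref{change}, the system at the configuration $L_\delta p$ becomes a system for $\Gamma$-motions of $p$, with coefficients polynomial in $\delta$. If the latter has nullity $k$ at $\delta=0$, it has nullity at most $k$ for some $\delta\neq0$. Then the original system has nullity at most $k$ at $L_\delta p$, and hence at every generic configuration.

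(a) Take $L_\delta=[\,\bar\nu/2,\ \nu,\ \delta b_3\,]$, where $\bar\nu$ is the conjugate of $\nu$. Then $\Gamma=\Gamma_0+\delta^2b_3b_3^T$. Every flex of $(\cG,\tilde p)$ is trivial, so the nullity at $\delta=0$ is $7$ by Lemma \ref{lmirror}. This proves (a).

(b) Use the same $L_\delta$. Since $L_\delta b_2=\nu$, the extra conditions become $[u_w]_2=0$. At $\delta=0$, equation \eqref{tilde} gives $[\tilde u_w]_2=0$ for all $w\in\cN_v$. By Lemmas \ref{lproj} and \ref{lmirror}, the $\Gamma_0$-motion is trivial. Its parameters satisfy
\[
(s+[\omega]_3)x_w-[\omega]_1z_w+[a]_2=0,\qquad w\in\cN_v.
\]
These amount to three independent conditions, so the nullity is $4$.

On the other hand, a trivial Euclidean motion has
\[
\nu^Tu_w=(s\nu+\nu\times\omega)^Tp_w+\nu^Ta.
\]
The vector $s\nu+\nu\times\omega$ always lies in the plane $\{r:\nu^Tr=0\}$. So the trivial solutions already form a space of dimension at least $7-3=4$, and there are no others.

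(c) Regard $c$ as an unknown, and take
\[
L_\delta=[\,(b_3+\sqrt{-1}\,b_1)/\delta,\ \ \delta b_3,\ \ \delta b_2\,].
\]
Then $\Gamma=\Gamma_0+\delta^2(b_2b_2^T+b_3b_3^T)$ and $L_\delta^Tb_3=\Gamma b_2/\delta$. Put $\ell_w=b_2^T\Gamma p_w$, so that the third coordinate of $L_\delta p_w$ is $\ell_w/\delta$. With $\gamma=c/\delta$, the three conditions \eqref{conf} at $L_\delta p$ become
\begin{gather*}
(u_w-\gamma\ell_w\Gamma p_w)\times\Gamma b_2=0,\qquad s_w=\gamma\ell_w,\\
\omega_w\times b_2=\gamma(\delta^2\Gamma p_w-\ell_w\Gamma b_2).
\end{gather*}
At $\delta=0$, they read
\begin{equation}\label{conf0}
\begin{aligned}
&[u_w]_2=\gamma x_w^2,\quad [u_w]_3=0, && w\in\cN_v,\\
&s_w=\gamma x_w, && w\in\cN_v\cap\cS,\\
&\omega_w\times b_2=-\gamma x_wb_1, && w\in\cN_v\cap\cP.
\end{aligned}
\end{equation}
By \eqref{tilde}, $[\tilde u_w]_3=0$ for all $w\in\cN_v$. Again Lemmas \ref{lproj} and \ref{lmirror} show that the $\Gamma_0$-motion is trivial. The first line of \eqref{conf0} now gives, at three or more generic points,
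\begin{gather*}
(s+[\omega]_3)x_w+[a]_2-[\omega]_1z_w=\gamma x_w^2,\\
[\omega]_1y_w-[\omega]_2x_w+[a]_3=0.
\end{gather*}
The second equation forces $[\omega]_1=[\omega]_2=[a]_3=0$. The first then forces $\gamma=[a]_2=s+[\omega]_3=0$. Any one neighbor of $v$ gives $s=0$ or $[\omega]_3=0$ through the other lines of \eqref{conf0}, so both vanish. Only $[a]_1$ is free, and the nullity is $1$.

The Euclidean system has the translation along $b_3$, with $c=0$, as a solution. Every solution is therefore a multiple of this one.
\end{proof}

\begin{remark}
An inversion centered at $v$ preserves the angles at $v$ but changes the ratios of the lengths. The conditions \eqref{conf} are those satisfied by the conformal vector field $c(z\,p-\frac12\|p\|^2b_3)$. Part (c) is what excludes ambiguities of this kind below.
\end{remark}

\subsection{Recovery of the Distances}

We now relate a second configuration $q$, possibly far from $p$, to motions of $p$. The idea is to move one node of $q$ and reproduce the change in the measurements by moving $p$.

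\begin{lemma}\label{lsecond}
Let $\cG$ be rigid with $n\ge4$, let $p$ be generic, and let $q$ be equivalent to $p$. Fix $v\in\cP$ and write $\mu_w=\mu_{vw}$. Then there are real motions $\Phi^\beta$ of $(\cG-v,p)$ and scalars $\sigma_w^\beta$, depending linearly on $\beta\in\R^3$, whose entries satisfy
\begin{equation}\label{sys}
\begin{aligned}
&u_w^\beta=\mu_w\beta+\sigma_w^\beta e_{vw}, && w\in\cN_v,\\
&s_w^\beta=\sigma_w^\beta, && w\in\cN_v\cap\cS,\\
&\omega_w^\beta\times\beta=0\ \text{ for }\beta=e_{vw}, && w\in\cN_v\cap\cP.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{L}$ be the space of edge weights $m$ such that $m_{ij}$ is independent of $j$ for each $i\in\cS$. It contains $\mu$ and the all-ones vector $\mathbf{1}$, and it is closed under entrywise products. For a configuration $r$ and $m\in\mathcal{L}$, put $\zeta_{ij}=m_{ij}(r_j-r_i)$. Let $F(r,m)$ list the numbers $\zeta_{ij}^T\zeta_{ij}$ for all edges, and $\zeta_{ij}^T\zeta_{ik}$ for all $i\in\cP$ and $j,k\in\cN_i$. Definition \ref{dequiv} gives $F(q,\mu)=F(p,\mathbf{1})$.

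Choose $m$ so that $p$ and the free coordinates of $m\in\mathcal{L}$ are jointly generic. There is an invertible diagonal matrix $D$ with $F(r,mm')=DF(r,m')$ for all $r,m'$. Thus $F(q,m\mu)=F(p,m)$. Applying Lemma \ref{ltan} and cancelling $D$, we see that the image of $dF(q,\mu)$ is contained in that of $dF(p,\mathbf{1})$.

Give $q_v$ the velocity $-O_v\beta$, keeping the other nodes and $\mu$ fixed. By the inclusion, some velocity $(u,-\sigma)$ of $(p,\mathbf{1})$, with $\sigma\in\mathcal{L}$, gives the same derivative of $F$. We choose it linearly in $\beta$. On the edges of $\cG-v$, we get $e_{ij}^T(u_j-u_i-\sigma_{ij}e_{ij})=0$, which gives \eqref{m2}.

For $i\in\cP$, the vector $O_i^T\zeta_{ij}$ at $(q,\mu)$ equals $e_{ij}$. Its velocity $\eta_{ij}$ is
\[
\eta_{vw}=\mu_w\beta,\qquad \eta_{wv}=-\mu_wO_w^TO_v\beta,
\]
and $\eta_{ij}=0$ if $v\notin\{i,j\}$. The vectors $e_{ij}$, $j\in\cN_i$, span $\R^3$. Since the two velocities change their inner products equally, Lemma \ref{lgram} gives $\omega_i$, linear in $\beta$, with
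\begin{equation}\label{disl}
u_j-u_i-\sigma_{ij}e_{ij}-\omega_i\times e_{ij}=\eta_{ij},\qquad j\in\cN_i.
\end{equation}
After subtracting a common translation and rotation, we may assume $u_v=\omega_v=0$. The restriction to $\cG-v$ is a motion $\Phi^\beta$. With $\sigma_w^\beta=\sigma_{vw}$, equation \eqref{disl} at $v$ and the fact that $\sigma\in\mathcal{L}$ give the first two lines of \eqref{sys}.

For $w\in\cN_v\cap\cP$, add \eqref{disl} for $(v,w)$ and for $(w,v)$:
\[
\omega_w\times e_{vw}=\mu_w(\beta-O_w^TO_v\beta).
\]
By \eqref{equiv}, $O_ve_{vw}=O_we_{vw}$. So the right side vanishes for $\beta=e_{vw}$.
\end{proof}

The unknown matrices $O_i$ do not appear in \eqref{sys}. It is a linear system in $\mu_w$, $\Phi^{b_k}$, and $\sigma_w^{b_k}$, $k=1,2,3$. We can therefore study it with node $v$ moved far away, without following $q$.

\begin{lemma}\label{lconst}
Let $\cG$ be rigid, let $p$ be generic, and let $|\cN_v|\ge4$. In every solution of \eqref{sys}, the numbers $\mu_w$, $w\in\cN_v$, are equal.
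\end{lemma}

\begin{proof}
Suppose a solution with nonconstant $\mu$ exists. This means that adding the equations $\mu_w=\mu_{w'}$ increases the rank of a system with coefficients in $\mathbb{Q}[p]$. The same then holds for every configuration with algebraically independent coordinates, over any field of characteristic zero.

We use the field of formal Laurent series in $\varepsilon$ over $\R$, and replace $z_v$ by $-1/\varepsilon$. The system is invariant under translations of $p$. So we may assume that $p_v=-b_3/\varepsilon$, while the other positions are real and generic. With $\tau_w^\beta=\sigma_w^\beta/\varepsilon$, the system reads
\begin{align}
&u_w^\beta=\mu_w\beta+\tau_w^\beta(b_3+\varepsilon p_w),\label{a1}\\
&s_w^\beta=\varepsilon\tau_w^\beta, && w\in\cS,\label{a2}\\
&(\omega_w^{b_3}+\varepsilon\omega_w^{p_w})\times(b_3+\varepsilon p_w)=0, && w\in\cP.\label{a3}
\end{align}
Here and below, $w$ ranges over $\cN_v$. The equations \eqref{m1}--\eqref{m2} for $\cG-v$ do not involve $\varepsilon$. Hence, for real $\beta$, the coefficient $\Phi^{\beta,k}$ of $\varepsilon^k$ in $\Phi^\beta$ is a real motion of $(\cG-v,p)$. We mark the coefficients of the other series in the same way.

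We will use the following consequence of Lemma \ref{lthree}(b):
\begin{itemize}
\item[$(*)$] A motion of $(\cG-v,p)$ in which every $u_w$ is a multiple of $b_3$ is a translation along $b_3$.
\end{itemize}
Indeed, such a motion is trivial. The first two entries of $sp+\omega\times p+a$ then vanish at four affinely independent points. So they vanish identically, which gives $s=0$ and $\omega=0$.

Besides multiplication by a scalar, two operations preserve the solutions of \eqref{a1}--\eqref{a3}:
\begin{enumerate}[(i)]
\item add a constant $\kappa$ to all $\mu_w$, and the translation $\kappa\beta$ to $\Phi^\beta$;
\item for a linear function $\kappa(\beta)$, add $\kappa(\beta)$ to all $\tau_w^\beta$, and add $\kappa(\beta)$ times the trivial motion $u_i=b_3+\varepsilon p_i$ to $\Phi^\beta$.
\end{enumerate}

\emph{Step 1: There are no poles.} Fix $w_0\in\cN_v$. By (i) and (ii), assume $\mu_{w_0}=0$ and $\tau_{w_0}^\beta=0$. After multiplying by a power of $\varepsilon$, the vector $\mu$ is a power series whose constant term $\mu^0$ is nonzero, and hence nonconstant in $w$.

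Suppose that $(\Phi^\beta,\tau^\beta)$ has a lowest nonzero term of degree $k<0$. By \eqref{a1}, $u_w^{\beta,k}=\tau_w^{\beta,k}b_3$. By $(*)$ and $\tau_{w_0}^\beta=0$, this term is zero, a contradiction. So all the series are power series.

\emph{Step 2: The terms of degree zero.} From \eqref{a1},
\begin{equation}\label{zero}
u_w^{\beta,0}=\mu_w^0\beta+\tau_w^{\beta,0}b_3.
\end{equation}
The motion $\Phi^{b_1,0}+\sqrt{-1}\,\Phi^{b_2,0}$ therefore has $\nu^Tu_w=0$. It is trivial by Lemma \ref{lthree}(b), and so is its real part $\Phi^{b_1,0}$. Let $(s,\omega,a)$ be the parameters of the latter. The second entry of \eqref{zero} gives
\[
sy_w+[\omega]_3x_w-[\omega]_1z_w+[a]_2=0
\]
at four affinely independent points. Hence $s=[\omega]_1=[\omega]_3=0$. The first entry now gives $\mu_w^0=[\omega]_2z_w+[a]_1$, with $[\omega]_2\ne0$. By a real rescaling and (i), we may assume $\mu_w^0=z_w$.

The rotation with $\omega=b_3\times\beta$ has velocities $z_w\beta-(\beta^Tp_w)b_3$. By \eqref{zero} and $(*)$, the motion $\Phi^{\beta,0}$ differs from it by a translation along $b_3$. We remove this translation by (ii), with real $\kappa$. Then
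\begin{equation}\label{zero2}
\tau_w^{\beta,0}=-\beta^Tp_w,\qquad \omega_w^{\beta,0}=b_3\times\beta.
\end{equation}

\emph{Step 3: The terms of degree one.} Take $\beta=b_3$ and compare the coefficients of $\varepsilon$ in \eqref{a1}--\eqref{a3}. Using \eqref{zero2}, we get
\begin{align*}
&u_w^{b_3,1}=(\mu_w^1+\tau_w^{b_3,1})b_3-z_wp_w,\\
&s_w^{b_3,1}=-z_w, && w\in\cS,\\
&(\omega_w^{b_3,1}+b_3\times p_w)\times b_3=0, && w\in\cP.
\end{align*}
Since $(b_3\times p_w)\times b_3=p_w-z_wb_3$, the motion $\Phi^{b_3,1}$ satisfies \eqref{conf} with $c=-1$. This contradicts Lemma \ref{lthree}(c).
\end{proof}

We can now prove the central result.

\begin{theorem}\label{tmain}
Let $\cG$ be rigid in $\R^3$ and let $p$ be generic. Divide the nodes arbitrarily into direction nodes and length nodes. If $q$ is equivalent to $p$ on $\cG$, then there is $\lambda>0$ such that
\begin{equation}
\|q_j-q_i\|=\lambda\|p_j-p_i\|\quad\text{for all }(i,j)\in\cE.
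\end{equation}
\end{theorem}

\begin{proof}
If $n\le4$, the graph is complete, and we argue as in \cite{fang}. In each triangle, two nodes are of the same kind. Two angles, or the ratios at two corners, determine the triangle up to similarity. So $\mu$ is constant.

Let $n\ge5$. At each node $i$ of degree at least four, $\mu_{ij}$ is independent of $j$. For $i\in\cS$, this holds by definition. For $i\in\cP$, it follows from Lemmas \ref{lsecond} and \ref{lconst}.

All other nodes have degree three. No two of them are adjacent, because deleting one would leave a rigid graph on at least four nodes with a node of degree two. Deleting them one at a time thus leaves a rigid, and hence connected, graph. So the nodes of degree at least four induce a connected subgraph, and they meet every edge. It follows that $\mu$ is constant.
\end{proof}

\begin{remark}
The rigidity assumption cannot simply be dropped. A spatial quadrilateral of angle nodes has five shape parameters and only four measurements, so a generic one can be deformed. The deformation changes the ratios of the sides, because these ratios and the angles together determine the shape.
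\end{remark}

\subsection{Network Localizability}\label{sloc}

For a given assignment, let $\bG^+$ be obtained from $\bG$ by joining, for each direction node $i$, all pairs of neighbors of $i$ in $\cG$.

\begin{theorem}\label{tsol}
Let Assumption \ref{ass} hold and let $\bG$ be rigid. For any assignment, a configuration $q$ with $q_a=p_a$ is a solution if and only if the following conditions hold:
\begin{enumerate}
\item $\|q_j-q_i\|=d_{ij}$ for every edge $(i,j)$ of $\bG^+$;
\item for all $i\in\mathcal{B}\cup\mathcal{R}$ and $j,k,l\in\cN_i$,
\[
\det(q_j-q_i,q_k-q_i,q_l-q_i)=\det(e_{ij},e_{ik},e_{il}).
\]
\end{enumerate}
In particular, the network is localizable if $\bG^+$ is globally rigid. If $\mathcal{B}\cup\mathcal{R}=\emptyset$, the converse also holds.
\end{theorem}

\begin{proof}
(Necessity) A solution $q$ is equivalent to $p$ on $\cG$, with $O_i=Q_i'Q_i^T\in SO(3)$ for $i\in\mathcal{B}\cup\mathcal{R}$. Each anchor $i$ has three fixed, linearly independent edges to other anchors. Hence all its $\mu_{ij}$ equal $1$ if $i\in\cS$, and $O_i=I_3$ if $i\in\cP$. So $q$ is also equivalent to $p$ on $\bG$. Theorem \ref{tmain} applies, and an edge between anchors shows that $\lambda=1$. Then $q_j-q_i=O_ie_{ij}$ at every direction node, which gives both conditions.

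(Sufficiency) Condition 1) preserves the measurements of the length nodes. At a direction node $i$, it gives $O_i\in O(3)$ with $q_j-q_i=O_ie_{ij}$ for all $j\in\cN_i$, so the angles are preserved. The vectors $e_{ij}$ span $\R^3$. Hence condition 2) gives $\det O_i=1$ for $i\in\mathcal{B}\cup\mathcal{R}$, and we take $Q_i'=O_iQ_i$.

If $\bG^+$ is globally rigid, every solution is the image of $p$ under an isometry. This isometry fixes four affinely independent anchors, so it is the identity. If $\bG^+$ is not globally rigid, some $q$ not congruent to $p$ satisfies 1). As the anchors form a clique, we can apply an isometry to get $q_a=p_a$. When $\mathcal{B}\cup\mathcal{R}=\emptyset$, this is a second solution.
\end{proof}

Thus, on a generic network with rigid $\bG$, no mixture creates an ambiguity that distances would not have. In particular, a single node that is determined by the distances is determined under every assignment, even if other nodes are not. The answer to Problem \ref{prob} follows.

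\begin{theorem}\label{tall}
Under Assumption \ref{ass}, the following statements are equivalent:
\begin{enumerate}
\item the network is localizable under every assignment of the five sensor types;
\item the network is localizable when all nodes measure distances;
\item $\bG$ is globally rigid in $\R^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1) contains 2). If $\bG$ is not globally rigid, a noncongruent configuration with the same edge lengths can be moved so that $q_a=p_a$. Hence 2) implies 3), as in \cite{aspnes}. Finally, if $\bG$ is globally rigid, then it is rigid, and $\bG^+$ is globally rigid for every assignment. Theorem \ref{tsol} gives 1).
\end{proof}

\begin{remark}
By \cite{connelly,ght}, a graph with $n\ge5$ is globally rigid in $\R^3$ if and only if a generic configuration has an equilibrium stress matrix of rank $n-4$. This can be tested in randomized polynomial time \cite{ght}. One such test therefore decides whether all $5^n$ assignments are localizable.
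\end{remark}

\subsection{Distributed Refinement and Measurement Noise}

Let $\phi_i$ list the cosines of the angles at node $i$ if $i\in\cP$, and the ratios of the lengths at $i$ if $i\in\cS$. Regard $\phi=(\phi_i)_{i\in\cV}$ as a function of the free positions, with the anchors fixed. Let $J$ be its Jacobian at $p_f$, and let $\sigma_{\min}(J)$ be the least singular value. From its sensor, node $i$ obtains $\bar\phi_i=\phi_i(p_f)+\Delta_i$, where $\Delta=(\Delta_i)_{i\in\cV}$ is the noise. Consider the gradient law
\begin{equation}\label{law}
\dot{\hat p}_i=-\!\!\sum_{j\in\cN_i\cup\{i\}}\!\Big(\frac{\partial\phi_j}{\partial\hat p_i}\Big)^T\big(\phi_j(\hat p_f)-\bar\phi_j\big),\quad i\in\cV_f.
\end{equation}
It is distributed, since node $j$ can compute its term from the estimates of its own neighbors and send it to node $i$.

\begin{theorem}\label{tnoise}
Let Assumption \ref{ass} hold and let $\bG$ be rigid. For every assignment, $J$ has full column rank. For all sufficiently small $\Delta$, the law \eqref{law} has a locally exponentially stable equilibrium $\hat p_f^*$ with
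\begin{equation}\label{err}
\|\hat p_f^*-p_f\|\le 2\|\Delta\|/\sigma_{\min}(J).
\end{equation}
\end{theorem}

\begin{proof}
Let $Ju_f=0$. Put $u_i=0$ at the anchors and $\sigma_{ij}=e_{ij}^T(u_j-u_i)/d_{ij}^2$. At a length node, the ratios are stationary, which gives \eqref{m2}. At a direction node, the angles are stationary. Lemma \ref{lgram}, applied to the vectors $u_j-u_i-\sigma_{ij}e_{ij}$, then gives \eqref{m1}. So we have a motion of $(\cG,p)$. By Assumption \ref{ass}, $s_i=0$ or $\omega_i=0$ at each anchor, according to its kind. Hence the motion extends to $\bG$. It is trivial by Lemma \ref{lthree}(a), and it vanishes at four affinely independent points. Thus $u_f=0$.

The law \eqref{law} is the gradient flow of $\frac12\|\phi(\hat p_f)-\bar\phi\|^2$. For $\Delta=0$, the Hessian at $p_f$ is $J^TJ$, which is positive definite. By the implicit function theorem, there is a nearby critical point $\hat p_f^*$, smooth in $\Delta$, whose Hessian remains positive definite. Its derivative at $\Delta=0$ is $(J^TJ)^{-1}J^T$, of norm $1/\sigma_{\min}(J)$. This proves the stability and \eqref{err}.
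\end{proof}

\subsection{Discussions on the Results}

The results differ from the closest earlier ones in three respects.
\begin{enumerate}[(i)]
\item The work \cite{fang} needs a clique of five nodes at every free node, and its graph condition is sufficient only. Theorem \ref{tall} needs no clique at a free node, and its condition is necessary and sufficient for localizability under all assignments.
\item The inheritance results of \cite{liu} are planar and restrict the assignment. Theorem \ref{tmain} holds in 3-D space for every assignment.
\item By Theorem \ref{tall}, every criterion for global rigidity in $\R^3$ applies unchanged to generic mixed networks. The graph can be designed before the sensors are chosen.
\end{enumerate}

There are also limits. Unlike \cite{fang}, we need generic positions, and the law \eqref{law} is only shown to converge locally. Moreover, a favorable assignment can localize a network whose grounded graph is not rigid. Such networks are not characterized here.

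\section{Examples}\label{exam}

Two examples show how far the results reach beyond networks built from cliques.

\emph{1) A graph without triangles.} The complete bipartite graph $K_{k,l}$ is globally rigid in $\R^3$ when $k,l\ge4$ and $k+l\ge11$ \cite{cgt}. By Theorem \ref{tmain}, every mixture determines a generic configuration of $K_{5,6}$ up to similarity. This includes angle nodes on one side and ratio-of-distance nodes on the other, where no two sensors of the same type share an edge. Now choose two anchors on each side, and add the two missing edges between anchors. No free node lies in a clique of four nodes, so the assumption of \cite{fang} fails at every free node. Still, by Theorem \ref{tall}, all $5^{11}$ assignments are localizable.

\emph{2) The fewest possible edges.} A globally rigid graph with $n\ge5$ remains rigid after any edge is deleted \cite{hendrickson}, so it has at least $3n-5$ edges. For $n\ge6$, take a cycle on the nodes $1,\dots,n-2$. Join each of the nodes $n-1$ and $n$ to the whole cycle, and add the edge $(1,3)$. This is a $4$-connected triangulation of the sphere with one extra edge, and such graphs are globally rigid in $\R^3$ \cite{jordan}. The nodes $1,2,3,n$ are mutual neighbors, and we take them as anchors. For generic positions, the network is localizable under every assignment. It has exactly $3n-5$ edges and no clique of five nodes.

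\section{Conclusion}\label{conc}

On a generic rigid network in 3-D space, every mixture of the five types of local relative measurements determines all edge lengths up to a common factor. Hence, for generic networks in which each anchor has at least three neighboring anchors, global rigidity of the grounded graph is the exact condition for localizability under every assignment of sensors. It remains to characterize localizability for a fixed assignment on nonrigid graphs, and to find the largest class of graphs on which a distributed algorithm converges globally under every mixture.

\end{document}
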